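# On a Shapley-like Lottery That Stabilizes Cooperation in Peer-Assisted Services and Other Superadditive Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every coalition divides its worth by the Shapley value, selfish content providers and peers may fail to reach the grand coalition, and may regroup forever. We ask whether this can be avoided by a *local* payoff mechanism, *i.e.*, one that pays a coalition using only the worths of its own subsets. We show that it can in every superadditive game, given the number $n$ of players and a bound on the size and precision of the worths (*e.g.*, integer worths with a known maximum). A seniority order is drawn once and announced. Each player is then paid her marginal contribution to the senior members of her coalition, corrected by small fees. From any coalition structure, *every* sequence of myopic blockings terminates, and it ends with the payoffs of the grand coalition. The expected payoffs are the Shapley value, up to an arbitrarily small error. We also show that both ingredients are needed. *(i)* Every additive limit of mechanisms with this convergence property pays marginal contributions along a fixed order, except that the first two players may share. *(ii)* A local mechanism that treats identical players equally either oscillates in some peer-assisted service, or has in some service a stable outcome with only a fraction $2/(n-1)$ of the optimal cost reduction. This fraction is asymptotically tight.

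## I. Introduction

In a peer-assisted service, users lend their storage and bandwidth to a content provider and are rewarded from the resulting cost reduction. Misra *et al.* [1] proposed to compute the rewards by the Shapley value. Cho and Yi [2] examined this proposal for multiple providers, where players may leave the grand coalition and each coalition applies the Shapley value to itself. This is the Aumann-Drèze (A-D) value [3]. They found that providers prefer to stay separated, that the grand coalition does not attract all initial states, and that the coalition structure can oscillate. Related failures of stability occur in general coalition games [4], [5]. Cho and Yi concluded that Shapley's fairness axioms appear to conflict with the selfishness of providers, and left open the design of efficient incentive structures.

This paper takes up that design problem. We keep the rules of [2]: any set of players may form a coalition whenever all of them gain, and every coalition must divide its own worth by the prescribed mechanism. We also keep an attractive feature of the A-D value, its *locality*: a coalition needs no information about the costs of outsiders. Is there a local mechanism under which selfish regrouping always stops, always stops at an efficient outcome, and pays each player her Shapley value?

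Earlier work meets only some of these demands. The $\chi$ value of Casajus [6], adopted in the journal version [7] of [2], always has a stable coalition structure. However, it requires the Shapley value of the whole game, and it leaves the grand coalition unstable whenever that value is outside the core. Equal division [8], Nash bargaining [9] and solidarity rules [10], [11] secure stability by aligning the preferences of the players, but do not secure efficiency. In network formation, Jackson and Wolinsky [12] found a conflict among anonymity, stability and efficiency. Dutta and Mutuswami [13] resolved it by giving up anonymity, with a rule built for the given value function of the whole network.

Payments along a fixed order are familiar in cost sharing [14], [15]. Augustine *et al.* [16] use the order of arrival to guarantee half of the optimum under unilateral moves and submodular worths. Random orders yield the Shapley value in expectation in sequential bargaining protocols [17], [18] and in online sharing [19], where the order of moves is prescribed. For farsighted players with nested agreements, Heitzig [20] gives sufficient conditions for arrival at the grand coalition. To our knowledge, no local mechanism was known under which unrestricted blocking always leads to efficiency.

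We make three contributions.

1) We construct the *seniority mechanism*, which is local and depends on a public order of the players and on a resolution bound for the worths. Theorem 1 shows that, in every superadditive game obeying this bound, all blocking sequences are finite and all stable structures yield the payoffs of the grand coalition. This holds even if the core is empty, and whichever subset of the players takes part. If the order is uniformly random, the expected payoffs are arbitrarily close to the Shapley value.

2) We prove in Theorem 2 that seniority is forced by additivity. An additive mechanism that is a limit of such convergent mechanisms must pay marginal contributions along a fixed order, except that the first two players may share. Thus the orders in Shapley's formula can be derived from a requirement on coalition dynamics.

3) We prove in Theorem 3 that local mechanisms treating identical players equally lose almost all of the cost reduction in some peer-assisted services. If such a mechanism never oscillates, it has a stable outcome with a fraction $2/(n-1)$ of the optimum. Plain equal division already guarantees $2/n$.

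The conflict suggested in [2] is therefore real, and the symmetry axiom suffices to cause it. It disappears once symmetry is required only in expectation.

Section II fixes the model. Section III presents the mechanism and its convergence. Sections IV and V show the need for seniority and for unequal treatment, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Games and Peer-Assisted Services

Let $N$ be a set of $n\ge2$ players. Throughout, a *game* is a worth function $v:2^N\to\mathbb R$ with $v(\emptyset)=v(\{i\})=0$ that is *superadditive*: $v(S\cup T)\ge v(S)+v(T)$ for disjoint $S,T$. Such a function is nonnegative and monotone. The condition $v(\{i\})=0$ is only a normalization, since stand-alone worths can be subtracted and paid separately. For $|T|\ge2$, the unanimity game $u_T$ has worth 1 on the supersets of $T$ and 0 elsewhere.

**Definition 1 (Resolution)** A game has *resolution* $B\ge1$ if all marginal contributions $v(S\cup\{i\})-v(S)$ are at most $B$, and any two unequal ones differ by at least $1/B$.

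Every game has resolution $B$ for all large $B$. If worths are counted in cents, any upper bound on $v(N)$ will do.

In a *peer-assisted service*, or simply a *service*, the players are providers $Z$ and peers $H$. Provider $p$ saves $r_p(A)$ when assisted by $A\subseteq H$, where $r_p$ is nondecreasing and $r_p(\emptyset)=0$. Following [2], a coalition assigns its peers optimally:

$$v(S)=\max\Big\{\sum_{p\in S\cap Z}r_p(A_p)\ \Big|\ A_p\subseteq S\cap H\text{ pairwise disjoint}\Big\}.\tag{1}$$

This is a game in the above sense. Peers need not be homogeneous.

### B. Local Mechanisms and Their Axioms

**Definition 2 (Local Mechanism)** A *local mechanism* $\phi$ assigns to every game $v$ and nonempty $C\subseteq N$ a vector $\phi(C,v)\in\mathbb R^C$ whose entries sum to $v(C)$, and which depends on $v$ only through its restriction to the subsets of $C$.

Coalition efficiency is thus part of the definition. The other three axioms of Shapley [21] take the following form.

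**Axiom 1 (Coalition Restricted Symmetry, CS)** If $i,j\in C$ and $v(K\cup\{i\})=v(K\cup\{j\})$ for all $K\subseteq C\setminus\{i,j\}$, then $\phi_i(C,v)=\phi_j(C,v)$.

**Axiom 2 (Additivity, ADD)** $\phi(C,v+v')=\phi(C,v)+\phi(C,v')$.

**Axiom 3 (Null Player, NP)** If $i\in C$ and $v(K\cup\{i\})=v(K)$ for all $K\subseteq C$, then $\phi_i(C,v)=0$.

Given an order $\pi$ of $N$, we name the players by their ranks $1,\dots,n$, where 1 is the most senior. Let $C_{\le j}$ and $C_{<j}$ be the members of $C$ of rank at most $j$ and less than $j$, respectively. For $j\in C$, put

$$m_j^\pi(C,v)=v(C_{\le j})-v(C_{<j}).\tag{2}$$

The A-D value is $\varphi(C,v)=\mathsf E_\pi\, m^\pi(C,v)$ for a uniformly random $\pi$, and $\varphi(N,v)$ is the Shapley value. We omit $\pi$ and $v$ when they are clear.

### C. Stability and Convergence

Let $M\subseteq N$ be the set of players who take part. A *coalition structure* is a partition $\mathcal P$ of $M$. Player $i$ receives $\phi_i(\mathcal P)=\phi_i(C(i),v)$, where $C(i)\in\mathcal P$ is her coalition. If $v(M)>0$, the *efficiency* of $\mathcal P$ is $\sum_{C\in\mathcal P}v(C)/v(M)$.

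**Definition 3 (Blocking [2], [22])** A nonempty $S\subseteq M$ *blocks* $\mathcal P$ if $\phi_i(S,v)>\phi_i(\mathcal P)$ for all $i\in S$. It *weakly blocks* $\mathcal P$ if no member loses and some member gains. The resulting structure $\mathcal P^S$ consists of $S$ and the nonempty sets $C\setminus S$, $C\in\mathcal P$. A structure is *stable* if no set blocks it.

The players left behind stay together, as in the oscillation example of [2].

**Definition 4 (Stabilization)** A local mechanism $\phi$ *stabilizes* $v$ if, for every nonempty $M\subseteq N$:

- every sequence of blockings among the structures of $M$ is finite;
- $\{M\}$ is stable, and every stable structure has the payoff vector $\phi(M,v)$.

In particular, every stable structure then creates the full worth $v(M)$. We quantify over $M$ because a coalition in an open system cannot know whether it contains everybody. This also rules out the trivial device of fining a member of every coalition other than $N$.

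## III. The Seniority Mechanism

### A. Teams, Deals and Fees

Paying $m^\pi$ itself achieves nothing. The most senior member of any coalition receives zero, so no set blocks and every structure is stable. Seniors must be paid for their consent, and the difficulty is to do so without creating cycles.

Fix an order $\pi$, a resolution $B$, and a number

$$0<\delta\le\frac1{2^{n+2}\,nB}.\tag{3}$$

The mechanism $\phi^\pi$ processes the members of a coalition $C$ by increasing rank. Those already processed are partitioned into *teams*. At *stage* $j\in C$, an *option* is a set $K$ consisting of $j$ and any number of current teams, possibly none. Its *gain* and *weight* are

$$g(K)=v(K)-\sum_{\text{teams }T\subseteq K}v(T),\qquad w(K)=\sum_{i\in K\setminus\{j\}}2^{-i}.$$

We call the pair $(g,K)$ a *deal* of $j$, and write

$$(g,K)\succ(g',K')\quad\text{if}\quad g>g',\ \text{ or }\ g=g'\text{ and }w(K)<w(K').$$

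This is a strict total order on the deals of $j$, since $w(K)$ determines $K$. The mechanism selects the best available deal $d_j=(g_j,K_j)$, and $K_j$ becomes a single team. Player $j$ is credited with $g_j$ and pays each $i\in K_j\setminus\{j\}$ the fee

$$f_{ji}=\delta^{3j}\Big(2^{-i}+\delta\big(g_j-\delta\,w(K_j)\big)\Big).\tag{4}$$

The payoff $\phi_j^\pi(C,v)$ is $g_j$, minus the fees paid by $j$, plus the fees received by $j$.

Each part of (4) has its own purpose. The flat part $2^{-i}$ wins the consent of $i$ and makes $j$ prefer options of small weight. The commission on $g_j-\delta w(K_j)$ makes players who belong to two options rank them as $j$ does. The factor $\delta^{3j}$ prevents later stages from overturning this ranking.

**Lemma 1** For a game of resolution $B$, we have $g_j=m_j^\pi(C,v)$, and $K_j=\{j\}$ if and only if $g_j=0$. The payoffs are nonnegative, sum to $v(C)$, satisfy NP, and obey $|\phi^\pi_j(C,v)-m^\pi_j(C,v)|\le\delta$. They can be computed from $O(|C|^2)$ worths of subsets of $C$.

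For a structure $\mathcal P$, let $d_j(\mathcal P)=(g_j(\mathcal P),K_j(\mathcal P))$ be the deal selected for $j$ in her own coalition. Two structures of $M$ *agree before* $j$ if they give the same deal to each player in $M_{<j}$.

**Lemma 2** For a game of resolution $B$, suppose $\mathcal P$ and $\mathcal Q$ agree before $j$ and $d_j(\mathcal P)\succ d_j(\mathcal Q)$. Then $\phi^\pi_i(\mathcal P)>\phi^\pi_i(\mathcal Q)$ for every $i\in K_j(\mathcal P)$.

Both lemmas are proved in Appendix A. We need one more observation.

**Lemma 3** Suppose $\mathcal P$ and $\mathcal Q$ agree before $j$, and $K_j(\mathcal P)$ is contained in a coalition of $\mathcal Q$. Then $d_j(\mathcal Q)\succeq d_j(\mathcal P)$.

Indeed, the teams present before stage $j$ are the maximal sets among the $K_l$ with $l<j$, so they are the same in both structures. Hence $K_j(\mathcal P)$ is an option of $j$ in $\mathcal Q$, with the same gain.

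### B. Convergence to the Payoffs of the Grand Coalition

We can now state the main result, whose proof is in Appendix B.

**Theorem 1 (Seniority Stabilizes Superadditive Games)** Let $\delta$ satisfy (3). For every order $\pi$ and every game $v$ of resolution $B$, the mechanism $\phi^\pi$ stabilizes $v$. This remains true if blocking is replaced by weak blocking. Moreover, from any structure of any $M\subseteq N$:

- some sequence of at most $|M|-1$ blockings reaches a stable structure;
- if players take turns, each forming a blocking coalition that pays her most whenever she belongs to one, a stable structure is reached within $|M|-1$ rounds. Here a round is any period in which every player has a turn.

Together with Lemma 1, this gives the answer to our question.

**Corollary 1 (Shapley Payoffs in Expectation)** Let $v$ have resolution $B$, and let $\pi$ be drawn uniformly and announced. Under $\phi^\pi$, let the players of $N$ block in any manner until no blocking is left. The final structure creates the worth $v(N)$, and each player's expected payoff is within $\delta$ of her Shapley value.

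Three remarks clarify the scope. First, the initial structure and the blockings may depend on $\pi$ in any way. In particular, providers gain nothing by separating before the draw, unless they can sign contracts that override the mechanism. Such contracts are excluded here, as they are in the dynamics of [2]. We do not claim that the payoffs lie in the core.

Second, $\mathsf E_\pi\,\phi^\pi(C,v)$ is within $\delta$ of the A-D value for *every* coalition $C$. Up to $\delta$, the oscillating mechanism of [2] is thus an average of mechanisms that all converge to efficiency.

Third, the stage-by-stage structure is reminiscent of the weak top-coalition property of Banerjee, Konishi and Sönmez [23], a condition on preferences that ensures a stable structure. Here the preferences have to be created by budget-balanced payments, and they must also exclude all cycles and all inefficient stable structures.

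**Example 1 (No More Oscillation)** Take Example 3 of [2], with providers $p_1,p_2$ and peers $h_1,h_2$. With $\{h_1\}$, $\{h_2\}$ and $\{h_1,h_2\}$, provider $p_1$ saves 5, 4 and 5, and $p_2$ saves 4, 1 and 9. We have allowed $p_1$ to leave a peer idle, which makes the game superadditive and does not affect the A-D cycle found in [2]. That cycle leaves $\mathcal P=\{\{p_1,h_1\},\{p_2,h_2\}\}$ through the coalition $\{p_2,h_1,h_2\}$.

Now draw the order $(p_1,h_1,p_2,h_2)$. This coalition no longer blocks, since $h_1$ would fall from about 5 to about 0. The grand coalition blocks instead. It improves the deal of $h_2$ from $(1,\{p_2,h_2\})$ to $(4,N)$, gives new fees to $p_1$ and $h_1$, and raises the fee of $p_2$. The process then stops.

### C. A Variant for a Known Player Set

The fees (4) are exponentially small in $n$. This can be avoided if all of $N$ is known to take part, only strict blocking occurs, and we do not insist on NP or on a unique final payoff vector.

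Let $\rho(C)$ be the largest $k\ge0$ with $\{1,\dots,k\}\subseteq C$. Pay each $i\in C$ the amount $m^\pi_i(C,v)$. If $v(C)>0$, let the most junior member with a positive marginal contribution also pay $\epsilon\rho(C)$ to every other member.

**Proposition 1 (Fast Convergence)** Let $v$ have resolution $B$, $M=N$, and $0<\epsilon\le1/(n^2B)$. Under this variant, payoffs are nonnegative and every sequence of blockings has length at most $n$. Every stable structure creates the worth $v(N)$ and pays each $i$ within $n^2\epsilon$ of $m_i^\pi(N,v)$.

The proof is in Appendix C.

## IV. Necessity of Seniority

One may suspect that a less hierarchical mechanism could serve equally well. If additivity is to hold at least in the limit, this is not so.

**Definition 5 (Almost Stabilizing)** A local mechanism $\psi$ is *almost stabilizing* if there are local mechanisms $\phi^1,\phi^2,\dots$ such that, for every game $v$, $\phi^k$ stabilizes $v$ for all large $k$ and $\phi^k(C,v)\to\psi(C,v)$ for all $C$.

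By Theorem 1 and Lemma 1 with $B\to\infty$, every $m^\pi$ is almost stabilizing. The following near converse, proved in Appendix D, does not assume NP.

**Theorem 2 (Additivity Forces an Order)** Let $n\ge3$, and let $\psi$ be almost stabilizing and satisfy ADD. Then there are an order $\pi$ and $\theta\in[0,1]$ such that

$$\psi=\theta\,m^{\pi}+(1-\theta)\,m^{\pi'},$$

where $\pi'$ is $\pi$ with its first two players exchanged.

**Corollary 2 (Role of the Fees and of the Shapley Value)** Let $n\ge3$.

- No local mechanism satisfying ADD stabilizes all games with worths in $\{0,1\}$.
- If the mean of a lottery over additive, almost stabilizing mechanisms satisfies CS, then that mean is the A-D value.

Thus some non-additive correction, such as our fees, is unavoidable. As the correction vanishes, the Shapley value is the only symmetric value obtainable by a lottery of this kind.

## V. A Critique of Equal Treatment

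Once the order is drawn, the seniority mechanism pays identical peers differently. We now show that no local mechanism can avoid this at a bounded loss of efficiency, even if both ADD and NP are abandoned.

In this section, a service may have any subset of $N$ as its players, and its worths are integers not exceeding $2n$. A single seniority mechanism, with $B=2n$, stabilizes all these services.

**Theorem 3 (The Price of Equal Treatment)** Let $n\ge4$, and let $\phi$ be a local mechanism satisfying CS. The following hold with absolute constants.

1. In some service, every stable structure, if there is one, has efficiency $O(1/\log n)$.
2. If every service has a stable structure, then some service has a stable structure of efficiency $O(1/\sqrt n)$.
3. If no service admits an infinite sequence of blockings, then some service has a stable structure of efficiency $2/(n-1)$.

The proof is in Appendix E. The third part rests on a simple dilemma. To escape from a poor arrangement with one peer, a provider must be able to replace him by several cheaper peers. But cheap peers can be lured away by a second provider, and this starts a cycle.

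The third bound is asymptotically tight, as equal division $\phi_i(C,v)=v(C)/|C|$ shows. A blocking that pays $\lambda$ per member does not affect any player who already receives at least $\lambda$, and it adds new such players. So the decreasingly sorted payoff vector increases lexicographically, and all blocking sequences are finite. In a stable structure of $M$, some player receives at least $v(M)/|M|$, since $M$ does not block. If $v(M)>0$, her coalition has a second member, so the efficiency is at least $2/n$. In the worst case, therefore, no symmetric local mechanism without oscillation does appreciably better than ignoring contributions altogether.

## VI. Concluding Remarks

Shapley's formula averages marginal contributions over random orders. Our results show that it matters when this average is taken. If it is taken before the players choose their coalitions, the mechanism is symmetric, and Theorem 3 shows that instability or a large loss must follow. If an order is drawn first and the seniors receive small fees, myopic players reach full efficiency from every initial state, and the Shapley value is recovered in expectation to any desired accuracy. A service that draws a fresh order in each billing period, and lets the coalitions settle, pays these amounts as long-run averages.

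Several questions remain. We do not know whether one local mechanism can stabilize all real-valued games without a resolution bound, or whether the error $\delta$ in Corollary 1 can be made zero. Nor do we know whether the first two bounds of Theorem 3 are tight.

## Appendix

### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We show by induction that the worths of the teams after stage $j$ sum to $v(C_{\le j})$. By superadditivity, adding a team to an option never lowers its gain. The largest gain is therefore that of the option $C_{\le j}$. By the induction hypothesis, it equals $v(C_{\le j})-v(C_{<j})=m_j(C)$. Forming $K_j$ raises the sum of the team worths by this amount, which completes the induction.

Since fees are transfers, the payoffs sum to $v(C)$. This much holds for every game, so $\phi^\pi$ is a local mechanism. The option $\{j\}$ has gain and weight zero, so it is selected exactly when $g_j=0$.

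Put $\sigma_j=g_j-\delta w(K_j)$. If $K_j=\{j\}$, then $\sigma_j=0$. Otherwise $g_j\ge1/B$, because zero is itself a marginal contribution. As $w(K_j)<1$, (3) gives

$$0\le\sigma_j\le B,\qquad 2^{-n}\delta^{3j}\le f_{ji}\le\delta^{3j}\quad(i\in K_j\setminus\{j\}).\tag{5}$$

A player thus pays at most $n\delta^3\le\delta$ and receives at most $n\delta^3\le\delta$ in fees. This proves the error bound. She pays only if $g_j\ge1/B>\delta$, so her payoff is nonnegative.

A null player $i$ has $g_i=0$ and forms the team $\{i\}$. Adding this team to an option preserves the gain and raises the weight. So she is never included in a later deal, and NP follows.

To compute $K_j$, start from $C_{\le j}$ and scan the teams in the order of their most senior members. Delete a team whenever the gain remains $m_j(C)$ without it. The gain is monotone, and each team weighs more than all later teams together. The result is therefore the lightest option of maximum gain. Each stage uses $O(|C|)$ worths. ∎

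**Proof of Lemma 2.** Write $d_j(\mathcal P)=(g,K)$ and $d_j(\mathcal Q)=(g',K')$, with corresponding $w,w'$ and $\sigma,\sigma'$. Both gains are marginal contributions by Lemma 1. Hence either $g\ge g'+1/B$, or else $g=g'$ and $w'\ge w+2^{-n}$.

Fix $i\in K$, so that $i\le j$. Her income from stages before $j$ is the same in both structures. Her income from stages after $j$ consists of fees received, and by (5) it lies in $[0,2\delta^{3j+3}]$. By (3),

$$2\delta^{3j+3}<\Delta:=2^{-n}\delta^{3j+2}.$$

It thus suffices to show that her income from stage $j$ is larger in $\mathcal P$ than in $\mathcal Q$ by at least $\Delta$.

*Case 1: $i\notin K'$.* The difference is one fee, which is at least $2^{-n}\delta^{3j}\ge\Delta$.

*Case 2: $i\in K'$ and $i\ne j$.* The difference is $\delta^{3j+1}(\sigma-\sigma')$. If $g>g'$, then $\sigma-\sigma'\ge1/B-\delta\ge\delta$. Otherwise $\sigma-\sigma'=\delta(w'-w)\ge2^{-n}\delta$. Either way the difference is at least $\Delta$.

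*Case 3: $i=j$.* Her income from stage $j$ in $\mathcal P$ is

$$g-\delta^{3j}\big(w+(|K|-1)\,\delta\sigma\big),$$

and similarly in $\mathcal Q$. If $g>g'$, the difference is at least $1/B-n\delta^3\ge\delta\ge\Delta$. Otherwise it is at least

$$\delta^{3j}(w'-w-n\delta B)\ge\delta^{3j}\big(2^{-n}-2^{-n-2}\big)\ge\Delta.\qquad∎$$

### B. Proof of Theorem 1

Fix $M$ and let $\mathcal G=\{M\}$. The *profile* of a structure $\mathcal P$ is the list $(d_j(\mathcal P))_{j\in M}$ in order of rank. It determines all payoffs. We compare profiles lexicographically.

*Step 1: Every weak blocking strictly raises the profile.* Let $S$ weakly block $\mathcal P$, and put $\mathcal Q=\mathcal P^S$. Some payoff changes, so the profiles differ. Let $j$ be the first rank at which they do, and suppose that $d_j(\mathcal P)\succ d_j(\mathcal Q)$.

By Lemma 2, all members of $K_j(\mathcal P)$ are strictly worse off in $\mathcal Q$, so none of them is in $S$. Hence $K_j(\mathcal P)\subseteq C\setminus S$, where $C$ is the coalition of $j$ in $\mathcal P$. But $C\setminus S$ is a coalition of $\mathcal Q$, so Lemma 3 gives $d_j(\mathcal Q)\succeq d_j(\mathcal P)$, a contradiction.

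There are finitely many structures, so all sequences of weak blockings, and hence of blockings, are finite.

*Step 2: The profile of $\mathcal G$ is the largest.* If $\mathcal P$ agrees with $\mathcal G$ before $j$, then $d_j(\mathcal G)\succeq d_j(\mathcal P)$ by Lemma 3. By Step 1, no set weakly blocks $\mathcal G$.

*Step 3: Every structure with a different profile is blocked.* Let the profile of $\mathcal P$ first differ from that of $\mathcal G$ at $j$. Put $K=K_j(\mathcal G)$ and $\mathcal Q=\mathcal P^K$. We claim that

$$d_l(\mathcal Q)=d_l(\mathcal G)\qquad\text{for all }l\in M_{\le j}.\tag{6}$$

Assume inductively that $\mathcal Q$ and $\mathcal G$ agree before $l$. Since teams only merge, $K_l(\mathcal G)$ is either contained in $K$ or disjoint from it. In the latter case $l<j$, so $K_l(\mathcal G)=K_l(\mathcal P)$ lies in $C\setminus K$ for some $C\in\mathcal P$. In both cases $K_l(\mathcal G)$ lies in a coalition of $\mathcal Q$. Lemma 3 gives $d_l(\mathcal Q)\succeq d_l(\mathcal G)$, and Step 2 gives the reverse. This proves (6).

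Consequently $\mathcal Q$ and $\mathcal P$ agree before $j$, and $d_j(\mathcal Q)=d_j(\mathcal G)\succ d_j(\mathcal P)$. By Lemma 2, all members of $K_j(\mathcal Q)=K$ strictly gain. So $K$ blocks $\mathcal P$.

Under either notion of blocking, the stable structures are therefore exactly those with the profile of $\mathcal G$. All of them pay $\phi^\pi(M,v)$, so $\phi^\pi$ stabilizes $v$.

*Step 4: Speed.* The most senior player of $M$ has the same deal in every structure. By (6), each blocking of Step 3 lengthens the initial segment on which the profile agrees with that of $\mathcal G$. So $|M|-1$ such blockings suffice.

For the last claim, Steps 1 and 2 show that no blocking shortens this segment. Suppose that it is the turn of $j$, and that the current structure $\mathcal P$ first differs from $\mathcal G$ at $j$. She belongs to the blocking set $K$ of Step 3, so she forms a blocking set $S$ that pays her at least as much as $K$. Both $\mathcal P^S$ and $\mathcal P^K$ agree with $\mathcal G$ before $j$. If $d_j(\mathcal P^S)\ne d_j(\mathcal G)$, then $d_j(\mathcal P^K)\succ d_j(\mathcal P^S)$, and by Lemma 2 she would earn strictly more in $K$. Hence $d_j(\mathcal P^S)=d_j(\mathcal G)$. The segment thus grows in every round until it is all of $M$. ∎

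### C. Proof of Proposition 1

The paying member has a marginal contribution of at least $1/B$ and pays less than $n^2\epsilon\le1/B$. So all payoffs are nonnegative and within $n^2\epsilon$ of $m_i(C)$.

The most senior member of $C$ has marginal contribution zero and receives either $\epsilon\rho(C)$ or zero. A blocking set must pay her a positive amount, so it contains player 1. The payoff of player 1 lies in $\{0,\epsilon,\dots,n\epsilon\}$ and rises with every blocking. Hence there are at most $n$ blockings.

It remains to show that a stable structure $\mathcal P$ has $m_i(C(i))=m_i(N)$ for all $i$. Otherwise, let $l$ be the first exception and $L=\{1,\dots,l\}$. By superadditivity,

$$\sum_{i\le l}m_i(C(i))=\sum_{C\in\mathcal P}v(C_{\le l})\le v(L)=\sum_{i\le l}m_i(N).$$

Hence $m_l(N)\ge m_l(C(l))+1/B$. No coalition of $\mathcal P$ contains $L$, so every player $i$ currently receives at most $m_i(C(i))+\epsilon(l-1)$.

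In $L$, the paying member is $l$. Each $i<l$ receives $m_i(N)+\epsilon l$ and so gains. Player $l$ receives $m_l(N)-\epsilon l(l-1)$ and so gains at least $1/B-\epsilon(l^2-1)>0$. Thus $L$ blocks $\mathcal P$, a contradiction. ∎

### D. Proofs of Theorem 2 and Corollary 2

We regard all payoff vectors as elements of $\mathbb R^N$ by adding zeros, and write $e_i$ for the unit vectors. Payoffs in a stable structure are nonnegative, since otherwise a singleton blocks. Hence $\phi(C,v)\ge0$ whenever $\phi$ stabilizes $v$, and so $\psi\ge0$. Put $\alpha^T=\psi(T,u_T)$ for $|T|\ge2$.

*Step 1: $\psi(C,u_T)=\alpha^T$ for all $C\supseteq T$.* Let $\phi$ stabilize $u_T$, and consider the structure of $C$ consisting of $T$ and singletons. Its payoffs are nonnegative, so a blocking set must have positive worth and hence contain $T$. The members of such a set already receive its whole worth 1, so it cannot block. The structure is therefore stable, and $\phi(C,u_T)=\phi(T,u_T)$. Now apply this to $\phi^k$ and let $k\to\infty$.

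*Step 2: If $|T|\ge3$ and $i,j\in T$ are distinct, then $\alpha^T\in\{\alpha^{T\setminus\{i\}},\alpha^{T\setminus\{j\}}\}$.* Put $I=T\setminus\{i\}$, $J=T\setminus\{j\}$ and $v=\max(u_I,u_J)$. This is a game because $I\cap J\ne\emptyset$.

Let $\phi$ stabilize $v$, and take $M=T$. The only sets of positive worth are $I$, $J$ and $T$, and each has worth 1. So $\{I,\{i\}\}$ can be blocked only by $J$, and $\{J,\{j\}\}$ only by $I$. A player in $I\cap J$ cannot strictly prefer each of $I$ and $J$ to the other, so one of the two structures is stable. By locality, $\phi(T,v)$ equals $\phi(I,u_I)$ or $\phi(J,u_J)$.

One of these alternatives holds for infinitely many $\phi^k$, so $\psi(T,v)\in\{\alpha^I,\alpha^J\}$. Since $v+u_T=u_I+u_J$, ADD and Step 1 give

$$\psi(T,v)+\alpha^T=\alpha^I+\alpha^J,$$

and the claim follows.

*Step 3: The order.* Let $|T|\ge3$. By Step 2, $\alpha^T=\alpha^{T\setminus\{i\}}$ for all but at most one $i\in T$, and each such $i$ has $\alpha_i^T=0$. The entries of $\alpha^T$ sum to 1. So there is exactly one exception $c(T)$, and $\alpha^T=e_{c(T)}$.

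Give rank $n$ to $c(N)$, give rank $n-1$ to $c(N\setminus\{c(N)\})$, and continue down to rank 3. Give the remaining two players ranks 1 and 2. Call this order $\pi$.

Suppose that $|T|\ge2$ and the largest rank in $T$ is $l\ge3$. Starting from $\{1,\dots,l\}$, delete the players outside $T$ one at a time. Each deletion removes a player other than $l$ from a set of size at least 3 whose vector is $e_l$, so it preserves that vector. Hence $\alpha^T=e_l$. Finally, $\alpha^{\{1,2\}}=(1-\theta)e_1+\theta e_2$ for some $\theta\in[0,1]$. By Step 1, $\psi(C,u_T)$ has the asserted form for all $T\subseteq C$.

*Step 4: General games.* The function $x\mapsto\psi_i(C,xu_T)$ is additive and nonnegative on $[0,\infty)$, and hence linear. The restriction of any game to $C$ can be written as $\sum c_Tu_T$, where the sum is over $T\subseteq C$ with $|T|\ge2$. On the subsets of $C$ we then have

$$v+\sum_{c_T<0}|c_T|\,u_T=\sum_{c_T>0}c_T\,u_T,$$

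and all terms are games. Locality and ADD give $\psi(C,v)=\sum c_T\alpha^T$. Since $m^\pi$ and $m^{\pi'}$ are linear in $v$, Theorem 2 follows. ∎

For the first part of Corollary 2, note that Steps 1–3 use the stabilization only of games with worths in $\{0,1\}$. Applied to a constant sequence, they show that such a mechanism would give the whole worth of $u_N$ to one player. The structure of singletons would then be stable in $u_N$, a contradiction.

For the second part, Theorem 2 shows that the mean is linear and pays the worth of $u_T$ only to members of $T$. By CS it pays them equally. It therefore agrees with the A-D value on unanimity games, and so on all games. ∎

### E. Proof of Theorem 3

We use repeatedly that, by CS, a coalition all of whose proper subsets have worth zero divides its worth equally.

**Proof of part 3.** Write $N=\{p,p'\}\cup H$ with $|H|=n-2\ge2$. The first service has the single provider $p$ and the peers $H$, with

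$$r_p(A)=4\quad(\emptyset\ne A\subsetneq H),\qquad r_p(H)=2(n-1).$$

Fix $h\in H$, and let $\mathcal P$ consist of $\{p,h\}$ and singletons. It pays 2 to each of $p$ and $h$, and its efficiency is $2/(n-1)$. We show that if $\mathcal P$ is blocked, then another service oscillates.

A blocking set has positive worth, so it has the form $S_1=\{p\}\cup Q$ with $\emptyset\ne Q\subseteq H$. It pays some $a>2$ to $p$ and, by CS, a common amount $b>0$ to its peers. If $h\in Q$, then $b>2$ and the payments exceed $2(|Q|+1)\ge v(S_1)$, which is impossible. Hence $h\notin Q$ and $v(S_1)=4$. If $|Q|=1$, then CS gives $a=2$. So $|Q|\ge2$ and $b=(4-a)/|Q|<1$.

The second service has providers $p,p'$ and peers $Q\cup\{h\}$. Provider $p$ saves 4 with any nonempty set of peers. Provider $p'$ saves $|Q|+2$ with all of $Q\cup\{h\}$, and nothing otherwise. By locality, $S_1$ still pays $a$ and $b$. The coalition $S_2=\{p',h\}\cup Q$ pays 1 to each member, $S_3=\{p,h\}$ pays 2 to each member, and $\{p'\}\cup Q$ pays nothing. Since $0<b<1$ and $a>2$, each arrow in

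$$\{S_1,\{p'\},\{h\}\}\xrightarrow{S_2}\{S_2,\{p\}\}\xrightarrow{S_3}\{S_3,\{p'\}\cup Q\}\xrightarrow{S_1}\{S_1,\{p'\},\{h\}\}$$

is a blocking. This is the required cycle.

**A construction for parts 1 and 2.** We may assume that $n$ is large. Let $s=2t+1$ be the largest odd integer with $2s(s+1)+1\le n$, and put $\mu=s+1$. Then $s=\Theta(\sqrt n)$. Take a tournament on $\{1,\dots,s\}$, *i.e.*, exactly one arc $j\to l$ or $l\to j$ for each pair of vertices.

The peers form classes $H_1,\dots,H_s$, each of size $\mu$. A *crew of type $j$* consists of all of $H_j$ and exactly one peer from each $H_l$ with $j\to l$. Any two crews intersect, and no crew contains another.

There are $s\mu$ *ordinary* providers. When assisted by $A$, each of them saves the maximum of $|R|+1$ over the crews $R\subseteq A$, and nothing if there is no such crew. One more provider $p^*$ saves an integer $V$, with $0\le V<s\mu$, when assisted by all of $H$, and nothing otherwise. We record three facts.

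(a) Since crews intersect, at most one provider can save anything at a time. An ordinary provider saves at most $\mu+s<2\mu$. So a structure has total worth less than $2\mu$ if $V=0$ or if no coalition contains $H$. If $V\ge2\mu$, every coalition containing $H\cup\{p^*\}$ has worth $V$.

(b) By CS, a coalition containing $H$ pays equal amounts within each class.

(c) Call a player *content* if her payoff is at least 1, and a class *full* if all its peers are content. In a stable structure, for every $j$, either $H_j$ has a content peer or $H_l$ is full for some $l$ with $j\to l$.

To see (c), note that the payoffs are nonnegative and sum to less than $s\mu$. So some ordinary provider $p$ is not content. If (c) failed for $j$, some crew $R$ of type $j$ would have no content peer. The coalition $R\cup\{p\}$ has worth $|R|+1$, and its proper subsets have worth zero. It pays 1 to each member, and so it would block.

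**Proof of part 1.** Let $k=\lfloor\frac12\log_2s\rfloor\ge2$. We choose the tournament so that, for every set $D$ of at most $k$ vertices, some $j\notin D$ has no arc into $D$. Such a tournament exists by the argument of Erdős [24]. It suffices to treat $|D|=k$, and a random tournament fails with probability at most $\binom sk(1-2^{-k})^{s-k}$, which is less than 1 for large $s$.

Set $V=k\mu$. Suppose that a stable structure has a coalition containing $H$, and let $D$ index the classes that have a content peer. By (b) these classes are full. The payoffs are nonnegative and sum to at most $k\mu$, so $|D|\le k$. A vertex $j\notin D$ with no arc into $D$ then contradicts (c). By (a), every stable structure therefore has efficiency less than $2/k=O(1/\log n)$.

**Proof of part 2.** Use the tournament with arcs $j\to j+1,\dots,j+t$ modulo $s$. First set $V=0$, and let $\mathcal P$ be a stable structure, which exists by hypothesis. By (a), at most one class is full, and only $t$ vertices have an arc into that class. By (c), at least $t+1\ge2$ classes have a content peer. They are not all full, so by (b) no coalition of $\mathcal P$ contains $H$.

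Now raise $V$ to $(t+1)\mu$. This changes the restriction of the game only for coalitions containing $H\cup\{p^*\}$. By locality, the payoffs in $\mathcal P$ are unchanged, and only such a coalition could block. By (b), it would have to pay more than 1 to all peers of $t+1$ classes, and a positive amount to each of its other members. This exceeds its worth $(t+1)\mu$. Hence $\mathcal P$ is still stable, and its efficiency is now less than $2/(t+1)=O(1/\sqrt n)$. ∎
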